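# Subspace Methods with Nearly Optimal Gradient Complexity for Piecewise Smooth and Constrained Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines, up to logarithmic factors, how many gradients are needed to minimize a convex function on $\mathbb R^n$, for large $n$, when the function is made of $r$ pieces with $L$-Lipschitz gradients. From a point within distance $R$ of a minimizer, accuracy $\varepsilon\leqslant LR^2/800$ requires $\Theta(r+\sqrt{rLR^2/\varepsilon})$ first-order oracle calls, up to such factors. For a maximum of $r$ smooth convex functions whose oracle names an active piece, a deterministic method storing $r+O(1)$ vectors attains this bound within a factor $O(\log 2r)$. For completely unknown pieces, and for convex penalty functions with $r-1$ constraints, a second method attains it within a logarithm that involves a Lipschitz constant. Under quadratic growth with modulus $\mu$, the best known bound $r\sqrt{L/\mu}$ for unknown pieces improves to $r+\sqrt{rL/\mu}$, again up to logarithms. The lower bounds hold for randomized algorithms and $r\geqslant2$. The methods use known problem parameters and exact solutions of small subproblems.

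**Keywords** Constrained optimization · Piecewise smooth functions · Subspace methods · Oracle complexity

**Mathematics Subject Classification (2010)** 90C25 · 90C30 · 90C60

## 1 Introduction

The starting point of this work is the problem

$$\text{minimize } f(x),\ x\in\mathbb R^n,\qquad\text{subject to } h_i(x)=0,\ i=1,\cdots,m. \tag{1.1}$$

We write $c=(h_1,\cdots,h_m)^T$, $A=(\nabla h_1,\cdots,\nabla h_m)$ and $g=\nabla f$. Norms without a subscript are Euclidean, and $B(x,\rho)$ is a closed ball.

Extending an analysis of Wang and Yuan [17], Grapiglia, Yuan and Yuan [6] showed that a quasi-Newton trust-region method for (1.1) can be run in the span of all the objective and constraint gradients computed so far. This subspace gains up to $m+1$ dimensions per iteration, and they left the control of its size for future research. Two questions follow. How many gradient vectors does a method really need? How many must it keep at one time?

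We study these questions for a convex merit function, that is, for the problem

$$\text{minimize } \varphi(x),\quad x\in\mathbb R^n, \tag{1.2}$$

with $\varphi$ convex and in general nonsmooth. One oracle call returns $\varphi(x)$ and one subgradient. The only structure we use is suggested by the subspace $\operatorname{span}\{g(p),\nabla h_1(p),\cdots,\nabla h_m(p)\}$ of [6]: at each point $p$, the function grows at most quadratically in the directions orthogonal to some subspace of dimension $r$. The algorithm is not given this subspace, which moves with $p$. Exact penalty functions have this property, and so do convex functions with $r$ smooth pieces.

For a maximum of $r$ convex functions with $L$-Lipschitz gradients, Nesterov's minimax method [15, Sect. 2.3] evaluates all $r$ gradients in each iteration. In the $\mu$-strongly convex case it uses $O(r\sqrt{L/\mu}\log(1/\varepsilon))$ gradient vectors. When only one subgradient per call is available, Han and Lewis [7] and Davis and Jiang [3] obtained local linear and nearly linear rates. For $r$ unknown pieces and quadratic growth with modulus $\mu$, Zhang and Sra [19] proved the global bound $O(r^2(L/\mu)\log(1/\varepsilon))$. Lin and Zhang [11] improved it to

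$$O\big(r\sqrt{L/\mu}\,\log(1/\varepsilon)\big), \tag{1.3}$$

which is the best bound known to us.

We show that the product $r\sqrt{L/\mu}$ can be replaced by $r+\sqrt{rL/\mu}$, up to logarithms, and that no further polynomial improvement is possible. Let $R$ bound the distance from $x_0$ to a minimizer, let $G$ be a Lipschitz constant of $\varphi$ on $B(x_0,20R)$, and put

$$K=r\log(2+GR/\varepsilon). \tag{1.4}$$

The orders of our bounds on the number of calls are as follows.

| | Convex | Quadratic growth, $\varepsilon\leqslant\mu R^2$ |
|---|---|---|
| Unknown pieces or subspaces | $K+\sqrt{KLR^2/\varepsilon}$ | $(K+\sqrt{KL/\mu})\log(2+\mu R^2/\varepsilon)$ |
| Maximum of smooth convex pieces, active index known | $(r+\sqrt{rLR^2/\varepsilon})\log 2r$ | $(r+\sqrt{rL/\mu})\log (2r)\log(2+\mu R^2/\varepsilon)$ |
| Lower bound, $r\geqslant2$, $n$ large | $r+\sqrt{rLR^2/\varepsilon}$, if $LR^2\geqslant800\varepsilon$ | $\sqrt{rL/\mu}\log(\mu R^2/\varepsilon)$, if $L\geqslant10r\mu$ and $\mu R^2\geqslant400\varepsilon$ |

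The first row improves (1.3) when $\log(2+GR/\varepsilon)$ is small compared with $\min\{r,\sqrt{L/\mu}\}$. The second row does not involve $G$, gives linear convergence, and needs only $r+O(1)$ stored vectors. It applies to convex problems with $m$ smooth constraints and uses one constraint gradient per call. We also derive a bound for the nonconvex problem (1.1), for which no optimality is claimed.

The method of [11] allows a convex feasible set and is nearly parameter-free, and ours have neither feature. Moreover, one call evaluates the whole maximum. Our saving is therefore in gradients, and not in values of individual pieces, which are counted in the model of [2].

The expression $r+\sqrt{rL/\mu}$ is familiar from randomized methods for finite sums [8, 18]. Deterministic methods cannot attain it there [18], whereas both of our methods are deterministic. Several of our tools are borrowed:

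- The outer iteration is an accelerated proximal point scheme with relative errors [14], used as in [10].
- The first inner method is the center of gravity method [9] with a Gaussian weight, as in Bayes point classification [4]. Another cutting-plane method that adapts to low-dimensional gradient structure is given by Gladin [5].
- The second inner method updates one lower model at a time, as in [13], and uses the power regularizer of [1].
- The lower bound combines Nesterov's chain [15], the independent blocks of [8], and the flattening and random rotation of [18].

Section 2 introduces the subspace condition and its consequences. The algorithms are stated in Sect. 3 and analyzed in Sect. 4. Section 5 contains the lower bounds.

## 2 Subspace Properties

**Definition 2.1** A function $\varphi:\mathbb R^n\to\mathbb R$ satisfies the *$(r,L)$ subspace condition* if for each $p\in\mathbb R^n$ there is a subspace $S_p$ of dimension at most $r$ such that

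$$\varphi(p+v)\leqslant\varphi(p)+\tfrac L2\|v\|^2,\qquad\forall v\in S_p^\perp. \tag{2.1}$$

Part (c) of the next lemma covers the piecewise smooth functions of [11, 19] on $\mathbb R^n$. Their regions may be nonconvex or disconnected.

**Lemma 2.1**

(a) *A maximum of $r$ functions with $L$-Lipschitz gradients satisfies the $(r,L)$ subspace condition.*

(b) *Let $\varphi=f+H\circ c$, where $g$ is $L_f$-Lipschitz, $H:\mathbb R^m\to\mathbb R$ is $\nu$-Lipschitz, and $\|c(p+v)-c(p)-A(p)^Tv\|\leqslant\frac{L_c}2\|v\|^2$ for all $p,v$. Then $\varphi$ satisfies the $(m+1,L_f+\nu L_c)$ subspace condition.*

(c) *Let $\varphi$ be convex. Suppose that $\mathbb R^n=X_1\cup\cdots\cup X_r$ and that, for some selection $\varphi'(\bar x)\in\partial\varphi(\bar x)$,*

$$\varphi(x)\leqslant\varphi(\bar x)+\langle\varphi'(\bar x),x-\bar x\rangle+\tfrac L2\|x-\bar x\|^2,\qquad\forall x,\bar x\in X_i,\ \forall i. \tag{2.2}$$

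*Then $\varphi$ satisfies the $(r,4L)$ subspace condition.*

*Proof* For (a), let $S_p$ be spanned by the $r$ gradients at $p$. For (b), let it be spanned by $g(p)$ and the columns of $A(p)$. In both cases (2.1) follows from the Taylor bounds.

For (c), discard empty regions and let $x_i$ be a point of the closure of $X_i$ nearest to $p$. The subdifferential is locally bounded and has a closed graph. Taking limits in (2.2) therefore gives $y_i\in\partial\varphi(x_i)$ such that (2.2) holds for all $x\in X_i$, with $(x_i,y_i)$ in place of $(\bar x,\varphi'(\bar x))$.

Put $S_p=\operatorname{span}\{y_i\}$. Let $v\perp S_p$, and choose $i$ with $p+v\in X_i$. Then $\|x_i-p\|\leqslant\|v\|$, and so

$$\varphi(p+v)\leqslant\varphi(x_i)+\langle y_i,p-x_i\rangle+\tfrac L2(2\|v\|)^2\leqslant\varphi(p)+2L\|v\|^2. \qquad\square$$

For $\lambda>0$ and $z\in\mathbb R^n$, define

$$F(x)=\varphi(x)+\tfrac\lambda2\|x-z\|^2,\qquad p=p(z)=\arg\min F. \tag{2.3}$$

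Although $S_p$ is attached to the single point $p$, every cutting plane of $F$ has a slope close to $S_p$, relative to its error at $p$.

**Lemma 2.2** *Let $\varphi$ be convex and satisfy the $(r,L)$ subspace condition. Suppose that $u\in\mathbb R^n$ and $s\geqslant0$ satisfy*

$$\langle u,v\rangle\leqslant s+F(p+v)-F(p),\qquad\forall v\in\mathbb R^n. \tag{2.4}$$

*Then $\operatorname{dist}(u,S_p)^2\leqslant2(L+\lambda)s$.*

*Proof* If $y\in\partial\varphi(p)$, then $\langle y,v\rangle\leqslant\frac L2\|v\|^2$ for all $v\perp S_p$, so $y\in S_p$. In particular $\lambda(z-p)\in S_p$. Hence $F(p+v)-F(p)\leqslant\frac{L+\lambda}2\|v\|^2$ for $v\perp S_p$. Now take $v=Qu/(L+\lambda)$ in (2.4), where $Q$ is the orthogonal projector onto $S_p^\perp$. □

Cuts with such slopes cannot remove much Gaussian measure.

**Lemma 2.3** *Let $S$ be a subspace of dimension at most $r$. Let $y_1,\cdots,y_T$ satisfy $\|y_t\|\leqslant a$ and $\operatorname{dist}(y_t,S)\leqslant b$. Put $C=\{v:|\langle y_t,v\rangle|\leqslant1\ \forall t\}$ and $\pi=N(z,\sigma^2I)$. Then, for every $q\in\mathbb R^n$,*

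$$-\log\pi(q+C)\leqslant\frac{\|q-z\|^2}{2\sigma^2}+\frac T{20}+\frac r2\log(1+4T\sigma^2a^2)+2T\sigma^2b^2. \tag{2.5}$$

*Proof* Let $Y=(y_1,\cdots,y_T)$, $\pi_0=N(0,\sigma^2I)$ and $\pi_1=N(0,(\sigma^{-2}I+4YY^T)^{-1})$. Since $C=-C$,

$$\pi(q+C)=e^{-\|q-z\|^2/(2\sigma^2)}\int_C\cosh\big(\langle q-z,v\rangle/\sigma^2\big)\,d\pi_0(v)\geqslant e^{-\|q-z\|^2/(2\sigma^2)}\pi_0(C).$$

Comparing densities gives $\pi_0(C)\geqslant\det(I+4\sigma^2Y^TY)^{-1/2}\pi_1(C)$.

Šidák's inequality [16] states that a centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Under $\pi_1$, each $\langle y_t,v\rangle$ has variance at most $1/4$. Thus $\pi_1(C)\geqslant0.954^T\geqslant e^{-T/20}$.

Finally, let $Q$ project onto $S^\perp$, and write $4\sigma^2Y^TY=M_1+M_2$ with $M_2=4\sigma^2Y^TQY$. Both terms are positive semidefinite, and $M_1$ has rank at most $r$. By concavity of $\log\det$,

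$$\log\det(I+M_1+M_2)\leqslant\log\det(I+M_1)+\operatorname{tr}M_2\leqslant r\log(1+4T\sigma^2a^2)+4T\sigma^2b^2.$$

Together these bounds give (2.5). □

## 3 The Algorithms

For a point $x$ and an affine function $\ell\leqslant\varphi$, define

$$\operatorname{gap}_z(x,\ell)=F(x)-\min_y\Big\{\ell(y)+\tfrac\lambda2\|y-z\|^2\Big\}=F(x)-\ell(z)+\frac{\|\nabla\ell\|^2}{2\lambda}. \tag{3.1}$$

An *inner method* takes a center $z$ and a radius $\rho$, and returns such a pair $(x,\ell)$, with $\varphi(x)$ already evaluated. The pair is *accepted* if

$$\operatorname{gap}_z(x,\ell)\leqslant\lambda\rho^2/128. \tag{3.2}$$

The inner methods are designed so that (3.2) holds whenever $\|p(z)-z\|\leqslant\rho$.

**Algorithm 3.1** (Outer Iteration)

Step 0 Given $x_0$, $R>0$, $\varepsilon>0$ and $\lambda\geqslant\varepsilon/R^2$, set $N=\lceil(8\lambda R^2/\varepsilon)^{1/2}\rceil$, $v_0=x_0$, $W_0=0$ and $k=0$.

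Step 1 Let $a_k>0$ solve $2\lambda a_k^2=W_k+a_k$. Set $W_{k+1}=W_k+a_k$ and $z_k=(W_kx_k+a_kv_k)/W_{k+1}$.

Step 2 For $j=0,1,\cdots$, run the inner method with center $z_k$ and radius $2^jR(N\lambda W_{k+1})^{-1/2}$, until a pair is accepted. Denote this pair by $(x_{k+1},\ell_k)$, and the last index and radius by $j_k$ and $\rho_k$.

Step 3 Set $v_{k+1}=v_k-a_k\nabla\ell_k$ and $k:=k+1$. If $k=N$, return $x_N$. Otherwise go to Step 1.

The first inner method needs only values and arbitrary subgradients.

**Algorithm 3.2** (Inner Method for Unknown Pieces)

Step 0 Given $z$, $\rho$ and an integer $T\geqslant1$, set $\pi=N(z,(6\rho^2/T)I)$, $P_0=\mathbb R^n$ and $t=1$.

Step 1 Let $w_t$ be the centroid of $\pi$ restricted to $P_{t-1}$. Call the oracle at $w_t$, and let $\ell_t$ be the resulting linearization of $\varphi$. Put $u_t=\nabla\ell_t+\lambda(w_t-z)$. If $u_t=0$, return $(w_t,\ell_t)$.

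Step 2 Set $P_t=\{y\in P_{t-1}:\langle u_t,y-w_t\rangle\leqslant0\}$. If $t<T$, set $t:=t+1$ and go to Step 1.

Step 3 Return a point $x\in\{w_1,\cdots,w_T\}$ of least $F$-value, together with a convex combination $\ell$ of $\ell_1,\cdots,\ell_T$ that minimizes $\operatorname{gap}_z(x,\ell)$.

For the second method, let $\varphi=\max_{1\leqslant i\leqslant r}\varphi_i$, and suppose that the oracle returns an active index $i$ together with $\varphi_i(x)$ and $\nabla\varphi_i(x)$. The method keeps one affine function $\ell_i\leqslant\varphi_i$ for each index in the set $I$ of pieces seen so far. For $\theta$ in the unit simplex of $\mathbb R^I$, put $\ell_\theta=\sum_{i\in I}\theta_i\ell_i$ and

$$D(\theta)=\min_{y\in B(z,2\rho)}\Big\{\ell_\theta(y)+\tfrac\lambda2\|y-z\|^2\Big\},\qquad \Omega(\theta)=\frac1{\gamma r}\sum_{i\in I}(r\theta_i)^\gamma, \tag{3.3}$$

where $J=\lceil\log_2(2048r)\rceil$ and $\gamma=1/(J+1)$. Let $x(\theta)$ be the minimizer in this trust-region subproblem.

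The function $D$ is concave and continuously differentiable, with $\partial D/\partial\theta_i=\ell_i(x(\theta))$. The function $\Omega$ is strictly concave, and $0\leqslant\Omega\leqslant1/\gamma$ by Jensen's inequality. Its slope at $\theta_i=0$ is infinite. So for $\delta>0$ the maximizer $\theta$ of $D+\delta\Omega$ is positive, and there is a number $\tau$ such that

$$\ell_i(x(\theta))+s_i=\tau,\qquad s_i=\delta(r\theta_i)^{\gamma-1},\qquad\forall i\in I. \tag{3.4}$$

**Algorithm 3.3** (Inner Method with Known Active Index)

Step 0 Given $z$ and $\rho$, call the oracle at $z$ to initialize $I$ with one index and its linearization. Set $j=0$.

Step 1 Set $\delta=2^{-j}\cdot8r\lambda\rho^2$. Compute the maximizer $\theta$ of $D+\delta\Omega$, the point $x=x(\theta)$ and the number $\tau$ in (3.4). Call the oracle at $x$, obtaining an index $i$ and the linearization $\ell^+$ of $\varphi_i$.

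Step 2 Carry out the first of the following that applies, and then go to Step 1.

- (a) If $\varphi(x)\leqslant\tau+\delta$, return $(x,\ell_\theta)$ when $j=J$, and set $j:=j+1$ otherwise.
- (b) If $i\notin I$, add $i$ to $I$ and set $\ell_i=\ell^+$.
- (c) Set $\alpha=\min\{\theta_i,1/(2r)\}$ and $\ell_i:=\ell_i+(\alpha/\theta_i)(\ell^+-\ell_i)$.

*Remark 3.1* Both inner methods work in small subspaces. In Algorithm 3.3, $x(\theta)-z$ is a multiple of $\nabla\ell_\theta$. It therefore lies in the span of at most $r$ stored vectors, and the subproblem involves these vectors only through their Gram matrix.

In Algorithm 3.2, the measure $\pi$ restricted to $P_t$ is a product over $\operatorname{span}\{u_1,\cdots,u_t\}$ and its orthogonal complement. By induction, $w_{t+1}-z\in\operatorname{span}\{\nabla\ell_1,\cdots,\nabla\ell_t\}$, and the centroid is an integral in at most $T$ variables. Only $O(1)$ vectors are carried from one inner run to the next.

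*Remark 3.2* The purpose of $\Omega$ is to keep pieces of small weight well below the level $\tau$. Such a piece can then cause a step (c) only through a large model error, which makes up for its small weight.

## 4 Global Convergence and Complexity

We use the following assumptions, whose constants are known to the algorithms. Subproblems are solved exactly, and only oracle calls are counted.

- A1 The function $\varphi:\mathbb R^n\to\mathbb R$ is convex and has a minimizer $x^*$ with $\|x_0-x^*\|\leqslant R$. Its minimum is $\varphi^*$.
- A2 The function $\varphi$ satisfies the $(r,L)$ subspace condition, with $r\geqslant1$, and is $G$-Lipschitz on $B(x_0,20R)$. The oracle returns $\varphi(x)$ and any subgradient.
- A3 We have $\varphi=\max_{1\leqslant i\leqslant r}\varphi_i$, where each $\varphi_i$ is convex with $L$-Lipschitz gradient on $\mathbb R^n$. The oracle returns an active index $i$, $\varphi_i(x)$ and $\nabla\varphi_i(x)$.
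- A4 For some $\mu>0$ and all $x$, $\varphi(x)-\varphi^*\geqslant\frac\mu2\operatorname{dist}(x,\arg\min\varphi)^2$.

**Lemma 4.1** *There is an absolute constant $C_0$ with the following property. Let $\varphi$ be convex and satisfy the $(r,L)$ subspace condition. Suppose that $\|p(z)-z\|\leqslant\rho$, that $\varphi$ is $G$-Lipschitz on $B(p(z),\rho)$, and that*

$$T\geqslant C_0\Big[r\log\Big(2+\frac G{\lambda\rho}\Big)+1+\frac L\lambda\Big]. \tag{4.1}$$

*Then the output of Algorithm 3.2 satisfies* (3.2).

*Proof* If some $u_t=0$, the gap is zero. So assume that all $T$ cuts are made. Put $p=p(z)$, $\delta=\lambda\rho^2/128$ and $M(y)=\max_t\ell_t(y)+\frac\lambda2\|y-z\|^2$. By the minimax theorem, the returned gap is $F(x)-\min M$. Suppose that it exceeds $\delta$.

We first find a point $w$ with

$$\|w-p\|\leqslant\rho,\qquad M(w)\leqslant F(x)-\delta. \tag{4.2}$$

If the minimizer of $M$ lies in $B(p,\rho)$, it will do. Otherwise, let $w$ be the point at distance $\rho$ from $p$ on the segment from $p$ to that minimizer. The function $M$ is $\lambda$-strongly convex and is nondecreasing from $w$ towards $p$. Hence $M(w)\leqslant M(p)-\lambda\rho^2/2\leqslant F(x)-\delta$.

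Let $s_t(y)=\langle u_t,w_t-y\rangle$ be the slack of the $t$th cut. For all $y$,

$$F(w_t)-s_t(y)\leqslant M(y)\leqslant F(y).$$

Since $F(w_t)\geqslant F(x)\geqslant F(p)$, we get $s_t(w)\geqslant\delta$ and $s_t(p)\geqslant0$. Taking $y=p+v$ shows that (2.4) holds with $u=u_t$ and $s=s_t(p)$.

Put $q=(p+w)/2$ and $y_t=u_t/s_t(q)$. As $s_t$ is affine, $s_t(q)\geqslant\frac12\max\{\delta,s_t(p)\}$. Lemma 2.2 then gives

$$\operatorname{dist}(y_t,S_p)^2\leqslant\frac{8(L+\lambda)}\delta=\frac{1024(1+L/\lambda)}{\rho^2}.$$

For $\|v\|=\rho$ we have $F(p+v)-F(p)\leqslant G\rho+2\lambda\rho^2$. So (2.4) also gives

$$\rho\|y_t\|\leqslant2+\frac{2(G\rho+2\lambda\rho^2)}\delta=514+\frac{256G}{\lambda\rho}.$$

With $C$ as in Lemma 2.3, we have $q+C\subset P_T$ and $\|q-z\|\leqslant3\rho/2$. Therefore

$$-\log\pi(P_T)\leqslant\frac{3T}{16}+\frac T{20}+\frac r2\log\Big(1+24\Big(514+\frac{256G}{\lambda\rho}\Big)^2\Big)+12288\Big(1+\frac L\lambda\Big). \tag{4.3}$$

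On the other hand, every halfspace containing the centroid of a log-concave probability density has measure at least $1/e$ [12]. Applied to both sides of each cut, this gives $0<\pi(P_t)\leqslant(1-1/e)\pi(P_{t-1})$. Hence $-\log\pi(P_T)\geqslant0.45T$. Since $3/16+1/20<0.24$, this contradicts (4.1) and (4.3) when $C_0$ is large enough. □

**Lemma 4.2** *Suppose that* A3 *holds and $\lambda\geqslant L/r$. Then Algorithm 3.3 stops after $O(r\log2r)$ calls. If $\|p(z)-z\|\leqslant\rho$, its output satisfies* (3.2).

*Proof* Let $F_B$ be the minimum of $F$ on $B(z,2\rho)$, and put $\delta_0=8r\lambda\rho^2$. Each $\ell_i$ is a convex combination of linearizations of $\varphi_i$ at points of this ball. Therefore $D\leqslant F_B$, and on the ball

$$0\leqslant\varphi_i-\ell_i\leqslant8L\rho^2\leqslant\delta_0. \tag{4.4}$$

By (3.4), $\tau-\ell_\theta(x)=\sum_i\theta_is_i=\delta\gamma\Omega(\theta)\leqslant\delta$. So at each step (a),

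$$F_B-D(\theta)\leqslant F(x)-D(\theta)=\varphi(x)-\ell_\theta(x)\leqslant2\delta. \tag{4.5}$$

Now consider a step (c), and put $e=\varphi_i(x)-\ell_i(x)$ before the update. The test in (a) failed, so $e>\delta+s_i$. By (4.4), such a step cannot occur when $j=0$, and $s_i\leqslant\delta_0\leqslant2^J\delta$. The latter means that $(r\theta_i)^{1-\gamma}\geqslant2^{-J}$. Since $\gamma/(1-\gamma)=1/J$, it follows that $(r\theta_i)^\gamma\geqslant1/2$, that is, $\theta_is_i\geqslant\delta/(2r)$. For either value of $\alpha$ we thus have

$$\alpha e\geqslant\delta/(2r). \tag{4.6}$$

Let $d=\nabla\varphi_i(x)-\nabla\ell_i$. The function $\varphi_i-\ell_i$ is nonnegative on $\mathbb R^n$ and has an $L$-Lipschitz gradient, so $\|d\|^2\leqslant2Le$. The update adds $\alpha(e+\langle d,\cdot-x\rangle)$ to $\ell_\theta$. By strong convexity of the subproblem in (3.3), it increases $D(\theta)$ by at least

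$$\min_y\Big\{\alpha e+\alpha\langle d,y-x\rangle+\tfrac\lambda2\|y-x\|^2\Big\}\geqslant\alpha e\Big(1-\frac{\alpha L}\lambda\Big)\geqslant\frac\delta{4r}. \tag{4.7}$$

To count the steps, we use the potential

$$\Psi=\frac{F_B-\max_\theta\,(D+\delta\Omega)(\theta)}\delta+\frac1\gamma\geqslant0.$$

A step (b) does not increase $\Psi$, because the new weight may be taken to be zero. A step (c) decreases $\Psi$ by at least $1/(4r)$, by (4.7). When $\delta$ is halved at a step (a), we evaluate the new maximum at the current $\theta$ and use (4.5) to obtain

$$\Psi_{\rm new}\leqslant\frac{2(F_B-D(\theta))}\delta-\Omega(\theta)+\frac1\gamma=\Psi+\frac{F_B-D(\theta)}\delta\leqslant\Psi+2.$$

Just before the first halving, $\Psi\leqslant2+1/\gamma=J+3$, and no step (c) has occurred. There are $J$ halvings. Hence there are at most $12r(J+1)$ steps (c), besides $J+1$ steps (a) and at most $r-1$ steps (b).

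At termination, (4.5) gives $F(x)-D(\theta)\leqslant\lambda\rho^2/128$. Suppose that $\|p(z)-z\|\leqslant\rho$. Strong convexity of the subproblem gives $\frac\lambda2\|p(z)-x\|^2\leqslant F(p(z))-D(\theta)\leqslant\lambda\rho^2/128$. So $x$ is interior to $B(z,2\rho)$, and $D(\theta)$ equals the unconstrained minimum in (3.1). This proves (3.2). □

**Lemma 4.3** *Suppose that* A1 *holds. Suppose also that the inner method is accepted whenever*

$$\|p(z)-z\|\leqslant\rho,\qquad\rho\geqslant R/N^2,\qquad B(p(z),\rho)\subset B(x_0,20R). \tag{4.8}$$

*Then Algorithm 3.1 runs the inner method at most $5N$ times. Its output satisfies $\varphi(x_N)-\varphi^*\leqslant\varepsilon$ and $\|x_N-x_0\|\leqslant7R$.*

*Proof* Since $a_k=(W_{k+1}/(2\lambda))^{1/2}$, the increment $\sqrt{W_{k+1}}-\sqrt{W_k}$ lies between $(8\lambda)^{-1/2}$ and $(2\lambda)^{-1/2}$. Thus

$$\frac{k^2}{8\lambda}\leqslant W_k\leqslant\frac{k^2}{2\lambda}, \tag{4.9}$$

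and the first radius tried in Step 2 lies in $[R/N^2,3R]$. Put $p_k=p(z_k)$ and $E_k=W_k(\varphi(x_k)-\varphi^*)+\frac12\|v_k-x^*\|^2$. We show by induction that iteration $k$ is completed and that

$$E_{k+1}\leqslant E_k+\frac{R^2}{128N}\big(2-4^{j_k}\big). \tag{4.10}$$

Assume this for the iterations before $k$. Summing gives

$$E_i\leqslant R^2\quad(i\leqslant k),\qquad\sum_{i<k}4^{j_i}\leqslant66N. \tag{4.11}$$

In particular $\|v_i-x^*\|\leqslant2R$ for $i\leqslant k$. By (4.9), (4.11) and the Cauchy–Schwarz inequality,

$$\sum_{i<k}\rho_i\leqslant R\sqrt{8/N}\sum_{i<k}\frac{2^{j_i}}{i+1}\leqslant32R.$$

Acceptance implies $\|x_{i+1}-p_i\|\leqslant\rho_i/8$. The proximal point satisfies $\|p_i-x^*\|^2+\|p_i-z_i\|^2\leqslant\|z_i-x^*\|^2$. Hence

$$\|x_{i+1}-x^*\|\leqslant\max\{\|x_i-x^*\|,2R\}+\rho_i/8.$$

It follows that $x_k$, $z_k$ and $p_k$ lie in $B(x^*,6R)$, and that $\|p_k-z_k\|\leqslant6R$.

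The first trial radius that is at least $\|p_k-z_k\|$ is therefore at most $12R$, and it satisfies (4.8). So Step 2 stops at or before that radius. In particular,

$$j_k>0\quad\Longrightarrow\quad\|p_k-z_k\|>\rho_k/2. \tag{4.12}$$

Write $d=\nabla\ell_k$ and $\delta=\lambda\rho_k^2/128$. Since $\ell_k$ is affine and lies below $\varphi$,

$$W_{k+1}(\ell_k(z_k)-\varphi^*)\leqslant W_k(\varphi(x_k)-\varphi^*)+a_k\langle d,v_k-x^*\rangle=E_k-\tfrac12\|v_{k+1}-x^*\|^2+\frac{W_{k+1}\|d\|^2}{4\lambda}.$$

Acceptance gives $\varphi(x_{k+1})\leqslant\ell_k(z_k)-\|d\|^2/(2\lambda)+\delta$. Consequently,

$$E_{k+1}\leqslant E_k+W_{k+1}\Big(\delta-\frac{\|d\|^2}{4\lambda}\Big),\qquad W_{k+1}\delta=\frac{4^{j_k}R^2}{128N}.$$

This proves (4.10) if $j_k=0$.

Let $j_k>0$. The minimizer in (3.1) is $z_k-d/\lambda$. The function minimized there exceeds its minimum by at most $\delta$ at $p_k$, so $\|p_k-z_k+d/\lambda\|\leqslant\rho_k/8$. With (4.12) this yields $\|d\|\geqslant3\lambda\rho_k/8$. Then $\|d\|^2/(4\lambda)\geqslant2\delta$, and (4.10) follows again.

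Thus (4.11) and the bound $\|x_k-x^*\|\leqslant6R$ hold for $k=N$. By (4.9), $\varphi(x_N)-\varphi^*\leqslant8\lambda R^2/N^2\leqslant\varepsilon$. By Jensen's inequality, $\sum_{k<N}(j_k+1)\leqslant N(1+\log_466)\leqslant5N$. □

**Theorem 4.1** *Suppose that* A1 *holds, and let $\varepsilon>0$.*

(a) *Under* A2, *Algorithms 3.1 and 3.2, with $\lambda=\max\{L/K,\varepsilon/R^2\}$ and a suitable $T=O(K)$, find $x$ with $\varphi(x)-\varphi^*\leqslant\varepsilon$ in*

$$O\big(K+\sqrt{KLR^2/\varepsilon}\big)$$

*calls, storing $O(K)$ vectors. Here $K$ is given by* (1.4).

(b) *Under* A3, *Algorithms 3.1 and 3.3, with $\lambda=\max\{L/r,\varepsilon/R^2\}$, find such a point in*

$$O\big((r+\sqrt{rLR^2/\varepsilon})\log2r\big)$$

*calls, storing $r+O(1)$ vectors.*

*The implied constants are absolute.*

*Proof* (a) Since $\lambda\geqslant\varepsilon/R^2$, we have $N^2\leqslant16\lambda R^2/\varepsilon$. So $G/(\lambda\rho)\leqslant16GR/\varepsilon$ whenever $\rho\geqslant R/N^2$. Take $T=\lceil C_0(r\log(2+16GR/\varepsilon)+1+K)\rceil$. By Lemma 4.1, the hypothesis of Lemma 4.3 holds. The number of calls is at most $5NT$, with $N=O(1+\sqrt{LR^2/(K\varepsilon)})$.

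(b) Combine Lemmas 4.2 and 4.3, with $N=O(1+\sqrt{LR^2/(r\varepsilon)})$.

The storage bounds follow from Remark 3.1. □

**Corollary 4.1** *Suppose in addition that* A4 *holds and $\varepsilon\leqslant\mu R^2$. With restarts, the bounds in* (a) *and* (b) *become, respectively,*

$$O\Big(\big(K+\sqrt{KL/\mu}\big)\log\big(2+\tfrac{\mu R^2}\varepsilon\big)\Big)\quad\text{and}\quad O\Big(\big(r+\sqrt{rL/\mu}\big)\log(2r)\log\big(2+\tfrac{\mu R^2}\varepsilon\big)\Big).$$

*Proof* At stage $s=0,1,\cdots$, apply Theorem 4.1 from the current point, with $R_s=2^{-s}R$ and $\varepsilon_s=\mu R_s^2/8$. By A4, the output is within $R_{s+1}$ of a minimizer. Stop after the first stage with $\varepsilon_s\leqslant\varepsilon$. All stages have $\varepsilon_s\geqslant\varepsilon/8$, so their values of (1.4) are $O(K)$.

By Lemma 4.3, stage $s$ starts within $14R(1-2^{-s})$ of $x_0$. Its ball of radius $20R_s$ therefore lies in $B(x_0,20R)$, where $G$ is valid. □

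By Lemma 2.1(c), part (a) applies to all convex piecewise smooth functions on $\mathbb R^n$ in the sense of [11, 19]. We now return to constraints. In the next two results, one call evaluates $f$, $c$, $g$ and at most one column of $A$.

**Corollary 4.2** *Consider minimizing $f$ subject to $h_i\leqslant0$, $i=1,\cdots,m$. Let $f$ and the $h_i$ be convex, with gradients that are $L_f$- and $L_h$-Lipschitz. Let $(x^*,y^*)$ be a Kuhn–Tucker pair with $\|x_0-x^*\|\leqslant R$. Given $\nu\geqslant\|y^*\|_1+1$, put $L=L_f+\nu L_h$. Then*

$$O\big((m+\sqrt{mLR^2/\varepsilon})\log2m\big)$$

*calls and $m+O(1)$ stored vectors suffice to find $x$ with $f(x)\leqslant f(x^*)+\varepsilon$ and $\max_ih_i(x)\leqslant\varepsilon$.*

*Proof* The function $\varphi=f+\nu\max\{0,h_1,\cdots,h_m\}$ satisfies A3 with $r=m+1$. Since $f+\sum_iy_i^*h_i\geqslant f(x^*)$, we have $\varphi\geqslant f(x^*)+\max\{0,h_1,\cdots,h_m\}$. Also $\varphi\geqslant f$ and $\varphi(x^*)=f(x^*)$. Now apply Theorem 4.1(b). □

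A linear equality is covered by writing it as two inequalities. For nonlinear equalities we have the following.

**Corollary 4.3** *For problem* (1.1), *let $\varphi=f+\nu\|c\|_\infty$, with $\nu>0$ and $\varphi(x_0)-\inf\varphi\leqslant\Delta$. Suppose that each $f\pm\nu h_i$ has an $L$-Lipschitz gradient and becomes convex when $\frac\beta2\|\cdot\|^2$ is added, where $0<\beta\leqslant L$. Suppose also that*

$$\|g(x)+A(x)y\|>\varepsilon\quad\text{whenever}\quad\varphi(x)\leqslant\varphi(x_0),\ c(x)\ne0,\ \|y\|_1=\nu. \tag{4.13}$$

*Let $0<\zeta\leqslant\min\{\varepsilon/(4\beta),\sqrt{\Delta/\beta}\}$. Then*

$$O\Big(\big(1+\tfrac{\beta\Delta}{\varepsilon^2}\big)\big(m+\sqrt{mL/\beta}\big)\log(2m)\log\big(2+\tfrac\Delta{\beta\zeta^2}\big)\Big)$$

*calls and $2m+O(1)$ stored vectors suffice to find a point within $\zeta$ of some $p$ with $c(p)=0$ and $\min_y\|g(p)+A(p)y\|\leqslant\varepsilon$.*

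*Proof* Start from $z=x_0$. The function $\varphi+\beta\|\cdot-z\|^2$ is $\beta$-strongly convex and satisfies A3 with $2m$ pieces and constant $3L$. Its minimizer $p$ satisfies $\varphi(p)\leqslant\varphi(z)$ and $\|p-z\|^2\leqslant\Delta/\beta$. Use Corollary 4.1 to minimize it to accuracy $\beta\zeta^2/2$. The result $z^+$ is within $\zeta$ of $p$.

If $\|z^+-z\|>\varepsilon/(4\beta)$, then $\varphi(z^+)\leqslant\varphi(z)-\varepsilon^2/(32\beta)$, and we repeat from $z^+$. This happens at most $32\beta\Delta/\varepsilon^2$ times.

Otherwise $\|2\beta(z-p)\|\leqslant\varepsilon$. By optimality of $p$, this vector is a convex combination of gradients of active pieces of $\varphi$ at $p$. So it has the form $g(p)+A(p)y$, with $\|y\|_1=\nu$ if $c(p)\ne0$. By (4.13), $c(p)=0$, and we return $z^+$. □

Condition (4.13) holds for large $\nu$ if $g$ is bounded and the least singular value of $A$ is bounded away from zero. When $\beta=L$, the bound gives no saving in gradients over forming the Jacobian at each step.

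## 5 Lower Bounds

An algorithm is now any randomized rule for choosing query points and an output. We take $x_0=0$ and $b=r-1\geqslant1$.

Let $u_{ij}$ $(1\leqslant i\leqslant b,\ 1\leqslant j\leqslant d)$ be orthonormal vectors in $\mathbb R^n$, and put $U_i=(u_{i1},\cdots,u_{id})$. Given a convex function $q$ on $\mathbb R^d$ and constants $\mu_0,c_0,C>0$, define

$$\varphi_0(x)=c_0\|x\|^2-C+\tfrac{\mu_0}2\|x\|^2,\qquad\varphi_i(x)=q(U_i^Tx)+\tfrac{\mu_0}2\|x\|^2,\qquad\varphi=\max_{0\leqslant i\leqslant b}\varphi_i. \tag{5.1}$$

The oracle reports the smallest active index.

Let $y^*$ minimize $q(y)+\frac{b\mu_0}2\|y\|^2$. The function $\varphi$ is at least the average of $\varphi_1,\cdots,\varphi_b$, and this average is minimized at $x^*=\sum_iU_iy^*$. We choose $C$ so large that $\varphi_0$ is inactive at $x^*$. Then $x^*$ minimizes $\varphi$.

Call a differentiable function $q$ an *$\eta$-chain* if there are differentiable functions $q_k$ of $y_1,\cdots,y_k$ alone, with $q_d=q$, such that $q$ and $q_k$ have the same value and gradient at every $y$ with $|y_j|\leqslant\eta$ for all $j\geqslant k$.

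**Lemma 5.1** *Let $q$ be an $\eta$-chain with $\eta>0$. Let $\varrho$ be such that $c_0\|x\|^2-C>q(y)$ whenever $\|x\|>\varrho$ and $\|y\|\leqslant\|x\|$. Fix $T$, let $n$ be sufficiently large, and choose the orthonormal system $(u_{ij})$ uniformly at random. Then the output $\hat x$ of any algorithm making at most $T$ calls satisfies the following with probability at least $1/2$. Either $\|\hat x\|>\varrho$, or there are integers $k_i\geqslant0$ with*

$$\sum_ik_i\leqslant T,\qquad|\langle u_{ij},\hat x\rangle|\leqslant\eta\quad\forall i,\ \forall j>k_i. \tag{5.2}$$

*Proof* We may assume that exactly $T$ calls are made, and we regard the output as query $T+1$. For each fixed sequence $\iota=(i_1,\cdots,i_T)\in\{0,\cdots,b\}^T$, put $k_i(t)=\min\{d,\#\{s\leqslant t:i_s=i\}\}$. Define an auxiliary run as follows. The $t$th answer is the index $i_t$, with the value and gradient of $\varphi_{i_t}$, except that $q$ is replaced by $q_{k_{i_t}(t)}$ if $i_t\geqslant1$.

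The $t$th query $x_t^\iota$ of this run depends only on the random seed and on the vectors $u_{ij}$ with $j\leqslant k_i(t-1)$. Given these, each remaining $u_{ij}$ is uniform on the unit sphere of a subspace of dimension at least $n-bd$. By Chebyshev's inequality, for each $j>k_i(t-1)$,

$$\Pr\big(\|x_t^\iota\|\leqslant\varrho,\ |\langle u_{ij},x_t^\iota\rangle|>\eta\big)\leqslant\frac{\varrho^2}{\eta^2(n-bd)}.$$

There are at most $r^T(T+1)bd$ such events. For large $n$, with probability at least $1/2$, none of them occurs.

In that case, let $\iota$ be the sequence of indices in the true run. We claim that the true and auxiliary runs coincide. Suppose that their $t$th queries agree. If $i_t=0$, so do the answers. If $i_t=i\geqslant1$, then $\|x_t^\iota\|\leqslant\varrho$ by the choice of $\varrho$. Hence $|\langle u_{ij},x_t^\iota\rangle|\leqslant\eta$ for $j>k_i(t-1)$, and the answers agree by the chain property. This proves the claim, and the lemma follows with $k_i=k_i(T)$. □

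**Theorem 5.1** *There is an absolute constant $c_1>0$ with the following property. Let $r\geqslant2$, $L\geqslant2\mu>0$ and $0<\varepsilon\leqslant\mu R^2/400$, and let $n$ be sufficiently large. Consider a randomized algorithm that finds $x$ with $\varphi(x)-\varphi^*\leqslant\varepsilon$, with probability at least $2/3$, for every $\varphi$ satisfying* A1 *and* A3 *with $\mu$-strongly convex pieces. Its worst-case number of calls is at least*

$$c_1\big(r+\sqrt{rL/\mu}\big),\qquad\text{and at least}\quad c_1\sqrt{rL/\mu}\,\log(\mu R^2/\varepsilon)\ \text{ if }L\geqslant10r\mu.$$

*In particular, if $LR^2\geqslant800\varepsilon$, the class given by* A1 *and* A3 *requires $\Omega(r+\sqrt{rLR^2/\varepsilon})$ calls.*

*Proof* Put $\kappa=L/\mu$. We construct functions (5.1) whose pieces are $\mu_0$-strongly convex with $\kappa\mu_0$-Lipschitz gradients. Rescaling the variable and the function gives $\|x^*\|=R$ and the constants $\mu$ and $L$. After rescaling, the error of the output is at least

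$$\frac{\mu R^2}2\cdot\frac{\|\hat x-x^*\|^2}{\|x^*\|^2}, \tag{5.3}$$

and the last ratio does not depend on the scaling. We take $\varrho\geqslant2\|x^*\|$ in Lemma 5.1. Then $\|\hat x\|>\varrho$ makes (5.3) larger than $\varepsilon$, so only the case (5.2) needs attention. Averaging over the $u_{ij}$ then gives one function on which the algorithm fails with probability at least $1/2$.

First take $d=1$, $q(y)=-y$, $\mu_0=1/b$, $c_0=\mu_0/2$ and $\eta=1/2$. The gradients are $2\mu_0$-Lipschitz, a radius $\varrho$ as in Lemma 5.1 exists, and $y^*=1$. If $T\leqslant b/2$, then at least $b/2$ of the $k_i$ vanish. So $\|\hat x-x^*\|^2\geqslant b/8=\|x^*\|^2/8$, and (5.3) exceeds $\varepsilon$. Thus more than $b/2$ calls are needed. This proves the first bound when $\kappa<10r$.

Now let $\kappa\geqslant10r$. Take $c_0=5$ and $\mu_0=10/(\kappa-1)$, so that $b\mu_0\leqslant1$. Put

$$k=\Big\lfloor\frac{\log(\mu R^2/(50\varepsilon))}{2\sqrt{b\mu_0}}\Big\rfloor\geqslant1,\qquad d=2k,\qquad q(y)=\frac12\sum_{j=0}^{d-1}\big(|y_j-y_{j+1}|-2\eta\big)_+^2,$$

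where $y_0=1$. The partial sums show that $q$ is an $\eta$-chain. It is convex, its gradient is 4-Lipschitz, and $q(y)\leqslant\frac12(2\|y\|+1)^2$. So $\varrho$ exists, and all pieces have gradients with Lipschitz constant $10+\mu_0=\kappa\mu_0$.

For $\eta=0$, the optimality conditions give

$$y_j^*=\frac{\cosh((d+\frac12-j)\omega)}{\cosh((d+\frac12)\omega)},\qquad 2(\cosh\omega-1)=b\mu_0,\quad\omega>0.$$

Hence $\omega\leqslant\sqrt{b\mu_0}$ and $e^{-j\omega}\leqslant y_j^*\leqslant2e^{-j\omega}$. Since $d=2k$,

$$\sum_{j>k}(y_j^*)^2\geqslant e^{-2k\omega}\sum_{j=1}^ke^{-2j\omega}\geqslant\tfrac18e^{-2k\omega}\|y^*\|^2.$$

By strong convexity, $y^*$ depends continuously on $\eta$. We may therefore fix $\eta>0$ so small that $\sum_{j>k}(y_j^*-\eta)_+^2\geqslant\frac1{10}e^{-2k\omega}\|y^*\|^2$.

If $T\leqslant bk/2$, then at least $b/2$ of the $k_i$ in (5.2) are at most $k$. Consequently,

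$$\frac{\|\hat x-x^*\|^2}{\|x^*\|^2}\geqslant\frac{e^{-2k\omega}}{20}\geqslant\frac{5\varepsilon}{2\mu R^2},$$

and (5.3) exceeds $\varepsilon$. So more than $bk/2=\Omega(\sqrt{r\kappa}\log(\mu R^2/\varepsilon))$ calls are needed. This proves the second bound, and also the first one when $\kappa\geqslant10r$.

For the last statement, take $\mu=400\varepsilon/R^2$. □

*Remark 5.1* These functions satisfy (2.2). They also satisfy A2 with $G=O(\sqrt r\,LR)$, because the gradients of the pieces at the origin have norm at most one before rescaling. So Theorem 5.1 applies to the setting of unknown pieces as well, and part (a) of Theorem 4.1 is also sharp up to a logarithm.

*Remark 5.2* Consider a method that knows all the values $\varphi_i(x)$, chooses freely which gradients to evaluate, and stays in the span of the evaluated gradients, as in [6]. At a point of $\operatorname{span}\{u_{ij}:j\leqslant k_i\}$, the gradient of any one piece of (5.1) raises at most one $k_i$, and raises it by one. So (5.2) holds with $T$ equal to the number of gradient vectors evaluated, and the bounds of Theorem 5.1 apply to that number.

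## 6 Conclusion and Future Research

For convex functions with $r$ smooth pieces in high dimension, the number of gradient vectors needed is $r+\sqrt{rLR^2/\varepsilon}$, up to logarithmic factors. At high accuracy, the pieces multiply the cost of smooth optimization by about $\sqrt r$, even when they are unknown. When the function is a maximum of smooth convex pieces and the active index is available, as for a convex constrained problem, a working subspace of dimension $r$ suffices and the upper bound is within $O(\log2r)$ of optimal.

Several questions remain open. We do not know whether the factor $\log2r$ is necessary, or whether the dependence on $G$ can be removed for unknown pieces. Algorithm 3.2 computes centroids exactly and is meant as a complexity result, while Algorithm 3.3 needs only small convex subproblems; neither has been tested numerically. It would also be useful to obtain parameter-free versions, and to combine these methods with the quasi-Newton subspace updates of [6].

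## References

[1] Audibert, J.-Y., Bubeck, S.: Minimax policies for adversarial and stochastic bandits. In: Conference on Learning Theory (2009)

[2] Carmon, Y., Jambulapati, A., Jin, Y., Sidford, A.: Thinking inside the ball: near-optimal minimization of the maximal loss. In: Conference on Learning Theory (2021)

[3] Davis, D., Jiang, L.: A local nearly linearly convergent first-order method for nonsmooth functions with quadratic growth. arXiv:2205.00064 (2022)

[4] Gilad-Bachrach, R., Navot, A., Tishby, N.: Bayes and Tukey meet at the center point. In: Conference on Learning Theory (2004)

[5] Gladin, E.: Dimension-adaptive accuracy certificates for convex optimization. arXiv:2610.11448 (2026)

[6] Grapiglia, G.N., Yuan, J., Yuan, Y.: A subspace version of the Powell–Yuan trust-region algorithm for equality constrained optimization. J. Oper. Res. Soc. China **1**, 425–451 (2013)

[7] Han, X.Y., Lewis, A.S.: Survey descent: a multipoint generalization of gradient descent for nonsmooth optimization. SIAM J. Optim. **33**, 36–62 (2023)

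[8] Lan, G., Zhou, Y.: An optimal randomized incremental gradient method. Math. Program. **171**, 167–215 (2018)

[9] Levin, A.Yu.: On an algorithm for the minimization of convex functions. Sov. Math. Dokl. **6**, 286–290 (1965)

[10] Lin, H., Mairal, J., Harchaoui, Z.: A universal catalyst for first-order optimization. In: Advances in Neural Information Processing Systems 28 (2015)

[11] Lin, Z., Zhang, Z.: Accelerated prox-level methods for unknown piecewise-smooth optimization I: convex optimization. arXiv:2601.14680 (2026)

[12] Lovász, L., Vempala, S.: The geometry of logconcave functions and sampling algorithms. Random Struct. Algorithms **30**, 307–358 (2007)

[13] Mairal, J.: Incremental majorization-minimization optimization with application to large-scale machine learning. SIAM J. Optim. **25**, 829–855 (2015)

[14] Monteiro, R.D.C., Svaiter, B.F.: An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. SIAM J. Optim. **23**, 1092–1125 (2013)

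[15] Nesterov, Y.: Introductory Lectures on Convex Optimization: A Basic Course. Kluwer, Boston (2004)

[16] Šidák, Z.: Rectangular confidence regions for the means of multivariate normal distributions. J. Am. Stat. Assoc. **62**, 626–633 (1967)

[17] Wang, Z.H., Yuan, Y.: A subspace implementation of quasi-Newton trust region methods for unconstrained optimization. Numer. Math. **104**, 241–269 (2006)

[18] Woodworth, B., Srebro, N.: Tight complexity bounds for optimizing composite objectives. In: Advances in Neural Information Processing Systems 29 (2016)

[19] Zhang, Z., Sra, S.: Linearly convergent algorithms for nonsmooth problems with unknown smooth regions. arXiv:2507.19465 (2025)
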